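# The Limiting Accuracy of Perturbed Proximal Point and Fixed Point Algorithms in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a nonexpansive self-mapping of a closed convex set $\Omega$ in a Banach space have a fixed point within distance $R$ of the starting point. Suppose its values are known only up to an error $\delta\le R/3$. We prove that, in the worst case over all spaces, the smallest residual that can be guaranteed with a prescribed number of evaluations, however large, is $2\delta\ln(R/\delta)+O(\delta)$. For set-valued accretive inclusions satisfying the range condition on $\Omega$, we consider proximal steps of size at most one, taken at points of $\Omega$ with small relative error $\eta$. The corresponding limit is $R\exp(-\frac1{2\eta}+O(\ln\frac1\eta))$, even when the error vectors are known. The upper bounds come from an explicit averaging scheme. The lower bounds hold in $C[0,1]$ and cover randomized algorithms. We also show that in $\ell^\infty$, for any fixed relative tolerance and step sizes in a fixed interval $[\beta_0,1]$, there is one Lipschitz, strongly accretive operator on which all methods built from linear combinations fail.

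**Keywords:** Set-valued variational inclusion; Perturbed proximal point algorithms; Nonexpansive mapping; Relative error; Lower bound

## 1. Introduction

Let $E$ be a real Banach space, $\Omega\subset E$ a closed convex set and $A:E\to 2^E$ an accretive mapping. We consider the problem of finding $x\in\Omega$ such that
$$0\in Ax. \tag{1.1}$$
A perturbed proximal step at $x\in\Omega$ produces a pair $(\bar x,e)$ with
$$x+e\in \bar x+\beta A\bar x,\qquad \|e\|\le\eta\|x-\bar x\|. \tag{1.2}$$

In Hilbert space, Rockafellar [2] assumed summable tolerances and Han and He [3] square summable ones. Solodov and Svaiter [4] allowed a constant $\eta<1$ by adding a correction that uses $e$. Li and Shi [1] applied corrections such as $x\mapsto P_\Omega(\bar x-e)$ to generalized set-valued variational inclusions, which have the form (1.1) in their variable $x=g(u)$. For $\beta=1$, their Lemma 3.2 gives a residual of order $k^{-1/2}$ within $k$ steps, in any dimension. Thus one fixed tolerance serves for every accuracy. Such inclusions are also studied in Banach spaces [5], so it is natural to ask what accuracy a given tolerance permits there.

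We answer this question in the worst case over Banach spaces, together with the underlying question for a nonexpansive mapping $T:\Omega\to\Omega$. Let a solution lie within distance $R$ of the starting point, and let $\delta\le R/3$ and $\eta\le1/16$. The table gives the residuals obtained in Theorems 3.2 and 3.3. The lower bounds apply to all algorithms making a prescribed number of evaluations at points of $\Omega$.

| Information | Attained in every space | Lower bound in $C[0,1]$ |
|---|---|---|
| $T$ with absolute error $\delta$ | $(2\ln\frac R\delta+13)\delta$ | $(2\ln\frac R\delta-4)\delta$ |
| $T$ with relative error $\eta$ | $\frac R\eta\exp(7-\frac1{2\eta})$ | $\frac R{4\eta}\exp(-\frac1{2\eta})$ |
| Steps (1.2) with $\beta\le1$, under (2.1) | $\frac R\eta\exp(7-\frac1{2\eta})$ | $\frac{\eta R}9\exp(-\frac1{2\eta})$ |

So the largest relative tolerance compatible with accuracy $\varepsilon R$ is asymptotic to $1/(2\ln(1/\varepsilon))$, and no correction step changes this. Theorem 3.4 treats operators defined on the whole space, where extrapolation is allowed.

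With exact values, Halpern's iteration [6] has residual $O(R/k)$ in every normed space; see [7]. The closest results with errors that we know are those of Bravo, Cominetti and Pavez-Signé [8] for the Krasnosel'skii–Mann iteration and of Bravo and Contreras [9] for Halpern's iteration. For persistent errors of size $\delta$, their estimates give at best the order $\sqrt{R\delta}$. For relative errors in Euclidean space, Vasin et al. [10] show that the extragradient method tolerates errors of the order of the inverse square root of the condition number.

Several ingredients come from earlier work. Estimating distances between iterates by recursive transport is the method of [7,11]. Weights of order $j^{-1-s}$ are known to produce Ritt operators in the linear theory [12], and our Lemmas 3.3 and 3.5 are nonlinear relatives of the Esterle-type bounds in [13]. Iterated Kantorovich metrics are described by Vershik [14]. The rotation argument in Lemma 3.3 is a familiar device for functions of sliding windows; see [15] for related problems.

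## 2. Preliminary

**Definition 2.1** A mapping $A$ is *accretive* if
$$\|x-x'\|\le\|x-x'+\beta(v-v')\|\qquad\text{for all } \beta>0,\ v\in Ax,\ v'\in Ax'.$$
It is *m-accretive* if moreover $I+\beta A$ is onto for all $\beta>0$, and *strongly accretive* if $A-cI$ is accretive for some $c>0$. It satisfies the *range condition on $\Omega$* if
$$D(A)\subset\Omega\subset \operatorname{ran}(I+\beta A)\qquad\text{for all }\beta>0. \tag{2.1}$$

**Definition 2.2** Let $x_0\in\Omega$ and $R>0$. We consider three problems.

(a) $T:\Omega\to\Omega$ is nonexpansive and has a fixed point within distance $R$ of $x_0$. A call at $x\in\Omega$ returns some $y\in\Omega$ with $\|y-Tx\|\le\delta$.

(b) $T$ is as in (a), and a call returns some $y\in\Omega$ with $\|y-Tx\|\le\eta\|x-y\|$.

(c) $A$ is accretive, satisfies (2.1) and has a zero within distance $R$ of $x_0$. A call at $(x,\beta)\in\Omega\times(0,1]$ returns both members of some pair $(\bar x,e)$ satisfying (1.2).

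The *residual* of $x$ is $\|x-Tx\|$ in (a) and (b), and $\operatorname{dist}(0,Ax)$ in (c). An *algorithm* is any measurable rule, possibly randomized, that makes at most a prescribed finite number of calls and outputs a point of $\Omega$. It may know $E$, $\Omega$, $x_0$, $R$ and the tolerance.

In (c), the resolvent $J=(I+A)^{-1}$ is nonexpansive on its domain, maps $\Omega$ into $\Omega$, and fixes the zeros of $A$. For $\beta=1$, (1.2) gives $\bar x=J(x+e)$, so
$$\|\bar x-Jx\|\le\eta\|x-\bar x\|. \tag{2.2}$$

For the lower bounds we need transport seminorms. A *measure* on a set $M$ will mean a finitely supported real function on $M$. We identify a point with its unit mass and extend mappings of points linearly to measures. For a pseudometric $d$ and a measure $\nu$ of total mass zero, put
$$|\nu|_d=\sup\{\langle f,\nu\rangle: f \text{ is 1-Lipschitz for } d\},\qquad \langle f,\nu\rangle=\sum_z f(z)\nu(z).$$
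Then $|z-z'|_d=d(z,z')$, and a $d$-nonexpansive mapping of $M$ does not increase this seminorm.

**Definition 2.3** A *graded system* consists of a countable set $M$, a pseudometric $d_0$, a height $\alpha:M\to\mathbb Z$, and measures $Pz$ of total mass one, each supported on points of height less than $\alpha(z)$. We define recursively
$$|\nu|_n=|\nu|_{d_n},\qquad d_{n+1}(z,z')=|Pz-Pz'|_n .$$

If $f$ is 1-Lipschitz for $d_n$, then $z\mapsto\langle f,Pz\rangle$ is 1-Lipschitz for $d_{n+1}$. Hence
$$|P\nu|_n\le|\nu|_{n+1}. \tag{2.3}$$

The following facts are classical; see [14,16].

**Lemma 2.1** (Kantorovich) For probability measures $x,x'$, the number $|x-x'|_d$ is the minimum of $\mathbb E\,d(a,b)$ over random pairs $(a,b)$ with marginal laws $x$ and $x'$.

**Lemma 2.2** Every separable normed space embeds linearly and isometrically in $C[0,1]$ and in $\ell^\infty$. A $q$-Lipschitz mapping from a subset of a metric space into $\ell^\infty$ has a $q$-Lipschitz extension to the whole space.

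## 3. Main results

We first give the algorithms and their error estimates, and then prove the lower bounds.

For $s,\gamma\in(0,1)$, put
$$L=\big\lceil((1-s)\gamma)^{-1/s}\big\rceil,\qquad N=\Big\lceil\frac{6L\ln(1/\gamma)}{(1-s)^2}\Big\rceil,\qquad K=7+\frac2{1-s}\Big(1+\ln\frac1{(1-s)\gamma}\Big),$$
$$a_j=j^{-s}-(j+1)^{-s}\quad(j\ge1),\qquad \lambda_k=\gamma^{k/N}\quad(k\in\mathbb Z).$$

**Algorithm 3.1** Given $x_0\in\Omega$, for $k=0,\dots,N$ form
$$x_k=x_0+(1-\lambda_k)\sum_{j=1}^k a_j(y_{k-j}-x_0) \tag{3.1}$$
and obtain an approximation $y_k\in\Omega$ of $Tx_k$. Output $x_N$.

**Algorithm 3.2** For problem (c), use (3.1) with $y_k=\bar x_k$, where
$$x_k+e_k\in\bar x_k+A\bar x_k,\qquad\|e_k\|\le\eta\|x_k-\bar x_k\|.$$
Output $\bar x_N$.

**Remark 3.1** The weights $a_j$ are positive and decreasing, and their sum is one. Thus $x_k\in\Omega$, and no projection is needed. Algorithm 3.2 does not use the vectors $e_k$.

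The analysis rests on two lemmas. Put
$$\tau_m=\sum_{j>m}a_j=(m+1)^{-s},\qquad \varphi(t)=2+\frac{2(t+1)^s}{1-s},$$
and note that
$$\sigma_m:=\sum_{j\ge1}a_j\min\{j,m\}=\sum_{n=0}^{m-1}\tau_n\le\frac{m^{1-s}}{1-s}. \tag{3.2}$$

**Lemma 3.1** Fix $m\ge1$. For $1\le j\le m$ and $i\ge1$, let
$$\pi_{ji}=\frac{a_j(a_i-a_{i+m})}{1-\tau_m},\qquad r_{ji}=m-j+i .$$
The nonnegative array $\pi$ has marginals $a_j$ and $a_i-a_{i+m}$, and
$$\sum\pi_{ji}r_{ji}=m,\qquad \sum\pi_{ji}\varphi(r_{ji})\le\varphi(m)-2,\qquad \sum\pi_{ji}\,j\,\varphi(r_{ji})\le\frac{8m}{(1-s)^2}.$$

**Proof.** Both proposed marginals have mass $1-\tau_m$, which proves the first assertion. We have $\sum_{j\le m}ja_j=\sigma_m-m\tau_m$ and
$$\sum_{i\ge1} i(a_i-a_{i+m})=\sum_{n\ge0}(\tau_n-\tau_{n+m})=\sigma_m .$$
Hence $\sum\pi_{ji}r_{ji}=m(1-\tau_m)+m\tau_m=m$.

The concave function $\varphi$ lies below its tangent at $m$. Therefore
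$$\sum\pi_{ji}\varphi(r_{ji})\le\varphi(m)-\tau_m\big(\varphi(m)-m\varphi'(m)\big)\le\varphi(m)-2,$$
because $\varphi(m)-m\varphi'(m)\ge2(m+1)^s$.

Finally, since $1\le j\le m$,
$$j\varphi(r_{ji})\le\frac{4j(m+i)^s}{1-s}\le\frac{4m^sj(1+i/m)}{1-s}\le\frac{4m^s(j+i)}{1-s}.$$
Now use $\sum\pi_{ji}(j+i)\le2\sigma_m$ and (3.2). ∎

**Lemma 3.2** Let $T:\Omega\to\Omega$ be nonexpansive, $Tp=p$ and $\|x_0-p\|\le R$. Let $0\le n\le N$, and suppose that in Algorithm 3.1
$$\|y_k-Tx_k\|\le\lambda_kR \tag{3.3}$$
for $0\le k\le n$. Then $\|x_n-y_n\|\le K\lambda_nR$.

**Proof.** We may take $R=1$. Put $y_i=x_0$ for $i<0$ and $z_k=\sum_{j\ge1}a_jy_{k-j}$, so that
$$x_k=\lambda_kx_0+(1-\lambda_k)z_k.$$
If $\|y_i-p\|\le2$ for all $i<k$, then $\|x_k-p\|\le2-\lambda_k$, and (3.3) gives $\|y_k-p\|\le2$. By induction, for all indices up to $n$,
$$\|y_k-y_l\|\le4,\qquad\|y_k-x_0\|\le3,\qquad\|z_k-x_0\|\le3. \tag{3.4}$$
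Write $\lambda_k=\exp(-bk)$. Then $b\le(1-s)^2/(6L)$, and so
$$\lambda_{k-j}\le(1+2bj)\lambda_k\qquad(0\le j\le L). \tag{3.5}$$

We prove by induction on $k$ that, for all integers $l<k\le n$,
$$\|y_k-y_l\|\le\frac{4m}L+\lambda_k\varphi(m),\qquad m=k-l. \tag{3.6}$$
This is clear if $k<0$ or $m\ge L$. If $l<0\le k$ and $m<L$, then $\lambda_k\ge\exp(-1/6)>3/4$ and $\varphi(m)\ge4$, so (3.6) follows from (3.4).

It remains to treat $l\ge0$ and $m<L$. Cancelling the common terms gives
$$z_k-z_l=\sum_{j=1}^ma_jy_{k-j}-\sum_{i\ge1}(a_i-a_{i+m})y_{l-i}=\sum\pi_{ji}(y_{k-j}-y_{l-i}).$$
The two indices in the last term differ by $r_{ji}\ge1$. By the induction hypothesis, (3.5) and Lemma 3.1,
$$\|z_k-z_l\|\le\frac{4m}L+\lambda_k\Big(\varphi(m)-2+\frac{16bm}{(1-s)^2}\Big).$$
Also $x_k-x_l=(1-\lambda_k)(z_k-z_l)+(\lambda_l-\lambda_k)(z_l-x_0)$. Thus
$$
\begin{aligned}
\|y_k-y_l\|&\le\|x_k-x_l\|+\lambda_k+\lambda_l\\
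&\le(1-\lambda_k)\|z_k-z_l\|+4(\lambda_l-\lambda_k)+2\lambda_k\\
&\le\frac{4m}L+\lambda_k\varphi(m)+\lambda_km\Big(-\frac4L+\frac{16b}{(1-s)^2}+8b\Big).
\end{aligned}
$$
The last bracket is nonpositive, which proves (3.6).

From (3.4) and (3.6),
$$\|x_n-y_n\|\le3\lambda_n+\sum_{j\ge1}a_j\|y_{n-j}-y_n\|\le3\lambda_n+\frac{4\sigma_L}L+\lambda_n\sum_{j<L}a_j\varphi(j).$$
By (3.2), $\sigma_L/L\le\gamma\le\lambda_n$. Since $a_j(j+1)^s=(1+1/j)^s-1\le s/j$,
$$\sum_{j<L}a_j\varphi(j)\le2+\frac{2s}{1-s}\big(1+\ln(L-1)\big)\le K-7 .$$
The assertion follows. ∎

**Theorem 3.1** Let $T:\Omega\to\Omega$ be nonexpansive, with a fixed point within distance $R$ of $x_0$. Suppose that in Algorithm 3.1
$$\|y_k-Tx_k\|\le\max\Big\{\gamma R,\ \frac{\|x_k-y_k\|}{K+1}\Big\}\qquad(0\le k\le N).$$
Then $\|x_N-Tx_N\|\le K\gamma R$ and $\|x_N-y_N\|\le K\gamma R$.

**Proof.** Suppose (3.3) holds for $0\le k<n$. The point $x_n$ does not depend on $y_n$, so we may apply Lemma 3.2 with $Tx_n$ in place of $y_n$. This gives
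$$\|x_n-Tx_n\|\le K\lambda_nR.$$
Let $\epsilon=\|y_n-Tx_n\|$. Either $\epsilon\le\gamma R$, or $(K+1)\epsilon\le K\lambda_nR+\epsilon$. In both cases $\epsilon\le\lambda_nR$. By induction, (3.3) holds for all $k\le N$. Since $\lambda_N=\gamma$, the last display and Lemma 3.2 give the two estimates. ∎

**Theorem 3.2** Let $E$ be any Banach space, $0<\delta\le R/3$ and $0<\eta\le1/16$. With suitable $s$ and $\gamma$:

(i) in problem (a), the output of Algorithm 3.1 has residual at most $(2\ln(R/\delta)+13)\delta$;

(ii) in problems (b) and (c), the outputs of Algorithms 3.1 and 3.2 respectively have residual at most $\frac R\eta\exp(7-\frac1{2\eta})$.

**Proof.** For $t\ge1$, take $\gamma=\exp(-t)$ and $s=1/(t+2)$. With $u=1/(1-s)\le3/2$,
$$K=7+2(t+2)+2u\ln u\le2t+13.$$
For (i), take $t=\ln(R/\delta)$ in Theorem 3.1.

For (ii), take $t=\frac1{2\eta}-7$. Then $K+1\le1/\eta$, and Theorem 3.1 settles problem (b). By (2.2), it also applies to problem (c) with $T=J$. The vector $x_N+e_N-\bar x_N$ belongs to $A\bar x_N$, and its norm is at most
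$$(1+\eta)K\gamma R\le(K+1)\gamma R\le\gamma R/\eta. \qquad ∎$$

**Remark 3.2** Let $t=\ln(1/\gamma)$. The choice in Theorem 3.2 uses $\exp(O(t^2))$ calls. A fixed $s$ uses only $O(t\gamma^{-1/s})$ calls and replaces the leading constant $2$ by $2/(1-s)$. For $t\ge2$, the choice $s=1-1/t$ gives $K=O(t^2)$ and $N=O(t^4/\gamma)$. So a relative tolerance of order $\ln^{-2}(1/\varepsilon)$ yields residual $\varepsilon R$ in $O(\varepsilon^{-1}\ln^6(1/\varepsilon))$ calls. Up to the logarithmic factor, this is the cost of Halpern's iteration without errors.

We turn to the lower bounds. The next lemma is the source of the logarithm and of its coefficient.

**Lemma 3.3** In a graded system, let every $Pz$ be a probability measure. Suppose that a function $\chi:M\to\{0,1\}$ satisfies
$$d_0(z,z')\ge2\cdot\mathbf 1_{\{\alpha(z)>\alpha(z')\}}-\chi(z)+\chi(z')\qquad(z,z'\in M). \tag{3.7}$$
Then, for every $w$ with $\chi(w)=0$ and every $m\ge1$,
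$$\sum_{n=0}^{m-1}|w-Pw|_n\ge2\Big(1+\frac12+\dots+\frac1m\Big).$$

**Proof.** Fix $n\ge0$, and let $\xi_1,\dots,\xi_{n+1}$ be independent and uniform on $[0,1]^{n+1}$. We construct measurable functions $\Phi_i(\xi_1,\dots,\xi_i)$, $0\le i\le n+1$, each with finitely many values in $M$. We take $\Phi_0=w$ and require the following for $i\ge1$.

$(*)$ For fixed $\xi_1,\dots,\xi_{i-1}$, the point $\Phi_i$ has law $P\Phi_{i-1}(\xi_1,\dots,\xi_{i-1})$ and depends only on the first $i$ coordinates of $\xi_i$.

Choose any $\Phi_1$ with this property. Whenever the functions are defined, write
$$U_i=\Phi_i(\xi_2,\dots,\xi_{i+1}),\qquad V_i=\Phi_{i+1}(\xi_1,\dots,\xi_{i+1}).$$
Suppose $\Phi_0,\dots,\Phi_i$ are defined, where $1\le i\le n$. Fixing $\xi_1,\dots,\xi_i$ fixes $U_{i-1}$ and $V_{i-1}$, and $U_i$ then has law $PU_{i-1}$ by $(*)$. Coordinate $i+1$ of $\xi_{i+1}$ is independent of $U_i$. Use it to draw $V_i$ so that $(U_i,V_i)$ is an optimal coupling of $PU_{i-1}$ and $PV_{i-1}$ for $d_{n-i}$. This defines $\Phi_{i+1}$ and preserves $(*)$.

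By Lemma 2.1 and Definition 2.3,
$$|w-Pw|_n=\mathbb E\,d_n(U_0,V_0)=\mathbb E\,d_{n-1}(U_1,V_1)=\dots=\mathbb E\,d_0(U_n,V_n). \tag{3.8}$$

Now read the indices of the $\xi_j$ modulo $n+1$, and put
$$Y_j=\alpha\big(\Phi_n(\xi_j,\dots,\xi_{j+n-1})\big).$$
These numbers cannot decrease strictly all the way around the circle. So at least one of the $n+1$ events $\{Y_{j+1}\ge Y_j\}$ occurs. By rotation they have equal probabilities, and hence $\mathbb P(Y_2\ge Y_1)\ge1/(n+1)$.

We have $\alpha(U_n)=Y_2$, and $\alpha(V_n)<Y_1$ almost surely by $(*)$. The laws of $U_n$ and $V_n$ are $P^nw$ and $P^{n+1}w$. Thus (3.7) and (3.8) give
$$|w-Pw|_n\ge\frac2{n+1}-\langle\chi,P^nw\rangle+\langle\chi,P^{n+1}w\rangle .$$
On summing over $n<m$, the last two terms telescope to $\langle\chi,P^mw\rangle\ge0$. ∎

**Lemma 3.4** For each $\Delta\ge0$ there are a separable Banach space $X$, a closed convex set $\Omega\subset X$ of diameter at most $3\exp(\Delta/2)$, and nonexpansive mappings $T_n:\Omega\to\Omega$, $n\ge1$, each having a fixed point, with the following property. There are Borel mappings $S:\Omega\to\Omega$, with countable range, and $n_0:\Omega\to\mathbb N$ such that
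$$\|x-Sx\|\ge\Delta,\qquad\|Sx-T_nx\|\le1\qquad(x\in\Omega,\ n\ge n_0(x)). \tag{3.9}$$

**Proof.** *Step 1. The graded system.* For each integer $i\le0$, take one point $o_i$ of height $i$, with $\chi(o_i)=1$ and $Po_i=o_{i-1}$. Recursively, the points of height $\alpha\ge1$ are all triples $z=(\alpha,\chi,x)$. Here $\chi\in\{0,1\}$, and $x$ is a rational probability measure on points with heights in $[0,\alpha)$. We put $Pz=x$.

Make $\mathbb Z\times\{0,1\}$ a bipartite graph by joining $(\alpha,0)$ to $(\alpha',1)$ exactly when $\alpha\le\alpha'$. Distinct vertices on the same side are at distance $2$. Vertices on opposite sides are at distance $1$ or $3$. Let $d_0(z,z')$ be the graph distance between $(\alpha(z),\chi(z))$ and $(\alpha(z'),\chi(z'))$.

If $\alpha(z)>\alpha(z')$, this distance equals $2-\chi(z)+\chi(z')$. It is always at least $|\chi(z)-\chi(z')|$. Thus (3.7) holds. By induction, $d_i\le3$ for every $i$.

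*Step 2. Truncation of heights.* For $n\in\mathbb Z$, define $\Pi_n:M\to M$ as follows. If $n\le0$ or $\alpha(z)\le0$, let $\Pi_nz=o_{\min\{\alpha(z),n\}}$. Otherwise let
$$\Pi_n(\alpha,\chi,x)=(\min\{\alpha,n\},\chi,\Pi_{n-1}x).$$
By induction on $n$, this is a point of height $\min\{\alpha,n\}$, and $\Pi_n$ fixes all points of height at most $n$. Moreover,
$$P\Pi_n=\Pi_{n-1}P. \tag{3.10}$$
This is immediate for the points $o_i$, and for triples when $n\ge1$. For a triple and $n\le0$, both sides give $o_{n-1}$.

Each $\Pi_n$ is nonexpansive for $d_0$. For $n\ge1$, it acts on the vertices by a mapping that preserves edges. For $n\le0$, distinct images are at distance $2$. In that case the two preimages have different heights and the lower one is some $o_i$, so they are at distance $2$ or $3$.

If all $\Pi_n$ are nonexpansive for $d_i$, then (3.10) gives
$$d_{i+1}(\Pi_nz,\Pi_nz')=|\Pi_{n-1}(Pz-Pz')|_i\le d_{i+1}(z,z').$$
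So they are nonexpansive for every $d_i$.

*Step 3. The space and the mappings.* Let $m=\lfloor\exp(\Delta/2)\rfloor$. Give the measures of mass zero the seminorm
$$\|\nu\|=\sum_{i=0}^{m-1}|\nu|_i .$$
Let $X$ be the completion of the quotient by its kernel. Let $G$ be the countable set of rational probability measures on points of nonnegative height, placed in $X$ by $x\mapsto x-o_0$. Its closure $\Omega$ is convex and has diameter at most $3m$.

For $n\ge1$ and $x\in G$, let $T_nx$ be the unit mass at $(n,1,\Pi_{n-1}x)$. By Step 2,
$$\|T_nx-T_nx'\|=\sum_{i=1}^{m-1}|\Pi_{n-1}(x-x')|_{i-1}\le\|x-x'\|.$$
Thus $T_n$ passes to the quotient and extends to a nonexpansive self-mapping of $\Omega$. Put $p_0=o_0$ and $p_n=(n,1,p_{n-1})$. Induction gives $\Pi_{n-1}p_n=p_{n-1}$, so $T_np_n=p_n$.

*Step 4. The answers.* Fix $\epsilon>0$ and enumerate $G$. For $x\in\Omega$, let $g$ be the first member of $G$ with $\|x-g\|<\epsilon$. Let $n_0(x)$ be one more than the largest height in the support of $g$, and put
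$$Sx=(n_0(x),0,g).$$
For $n\ge n_0(x)$ we have $T_ng=(n,1,g)$, which is at distance exactly $1$ from $Sx$. Hence $\|Sx-T_nx\|\le1+\epsilon$. Lemma 3.3 with $w=Sx$ gives
$$\|x-Sx\|\ge2\sum_{i=1}^m\frac1i-\epsilon .$$
Since $2\sum_{i\le m}1/i>2\ln(m+1)>\Delta$, we obtain (3.9) by taking $\epsilon$ small and dividing the norm by $1+\epsilon$. ∎

**Theorem 3.3** Let $0<\delta\le R/3$ and $0<\eta\le1/16$. For each of the problems (a), (b), (c), there is a closed convex set $\Omega\subset C[0,1]$ of diameter at most $R$ with the following property. For every algorithm and every $\theta>0$, there are an instance on $\Omega$ and admissible answers such that, with probability at least $1-\theta$, the output has residual at least
$$\text{(a)}\ \ \Big(2\ln\frac R\delta-4\Big)\delta,\qquad\text{(b)}\ \ \frac R{4\eta}\exp\Big(-\frac1{2\eta}\Big),\qquad\text{(c)}\ \ \frac{\eta R}9\exp\Big(-\frac1{2\eta}\Big).$$

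**Proof.** We use Lemma 3.4, with $\Delta$ specified below. At the end we multiply the norm by $R/(3\exp(\Delta/2))$ and embed the space in $C[0,1]$ by Lemma 2.2. Before this scaling, (3.9) gives
$$\|x-T_nx\|\ge\Delta-1\qquad(n\ge n_0(x)). \tag{3.11}$$
In each case we give an answering rule that does not depend on $n$ and is admissible for the $n$th instance whenever $n\ge n_0(x)$.

(a) Take $\Delta=2\ln(R/(3\delta))$ and answer $Sx$. The scaling factor is $\delta$, and $\Delta-1\ge2\ln(R/\delta)-4$.

(b) Take $\Delta=1/\eta$ and answer $Sx$. By (3.9), $\|Sx-T_nx\|\le\eta\|x-Sx\|$. Also $(\Delta-1)/3\ge1/(4\eta)$.

(c) Take $\Delta=1/\eta+2$ and $\mu=\eta^2$. We work in $X\oplus_1\ell^1(S(\Omega))$, identify $\Omega$ with $\Omega\times\{0\}$, and denote the unit vectors of the second summand by $f_y$. For $x\in\Omega$, define
$$A_nx=\{\mu(x-T_nx,0)\}\cup\{\mu(x-y,tf_y):y\in S(\Omega),\ t\ge\|y-T_nx\|\}.$$
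Any two values $\mu(x-y,w)\in A_nx$ and $\mu(x'-y',w')\in A_nx'$ satisfy
$$\|y-y'\|\le\|x-x'\|+\|w-w'\|.$$
This is trivial if $y=y'$. Otherwise $w$ and $w'$ have disjoint supports, and it follows by passing through $T_nx$ and $T_nx'$. Hence, for all $h>0$,
$$\|(1+h)(x-x')-h(y-y')\|+h\|w-w'\|\ge\|x-x'\|,$$
so $A_n$ is accretive. The contraction principle, applied to $u\mapsto(x+hT_nu)/(1+h)$ on $\Omega$, gives (2.1). Fixed points of $T_n$ are zeros of $A_n$.

Every member of $A_nx$ has norm at least $\mu\|x-T_nx\|$. By (3.11), the residual of $x$ is at least $\eta$ when $n\ge n_0(x)$. After scaling, this gives the value stated in (c), because $3\exp(1)<9$.

For a call $(x,\beta)$, put $h=\beta\mu\le\mu$ and $y=Sx$, and answer
$$\bar x=\frac{x+hy}{1+h},\qquad e=\big(0,\,h(1+d)f_y\big),\qquad\text{where } d=\|x-\bar x\|.$$
If $n\ge n_0(x)$, then $\|y-T_n\bar x\|\le1+d$, so $x+e\in\bar x+\beta A_n\bar x$. Since $d\ge h\Delta/(1+\mu)$,
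$$\frac{\|e\|}d\le\frac{1+\mu}\Delta+\mu=\frac{\eta(1+\eta^2)}{1+2\eta}+\eta^2\le\eta ,$$
where the last inequality is equivalent to $\eta\le1/3$. Thus (1.2) holds.

To finish all three cases, run the algorithm against the answering rule. The largest value of $n_0$ at its calls and its output is a finite random variable. Choose $n$ that bounds it with probability at least $1-\theta$. For the $n$th instance, use the rule when $n_0(x)\le n$ and give the exact answer otherwise. All these answers are admissible. With probability at least $1-\theta$, the run is unchanged and its output satisfies (3.11). ∎

Theorem 3.3 confines the calls to $\Omega$, as the algorithms of [1] do. We now show that extrapolation does not remove the obstruction. This requires a version of Lemma 3.3 for signed measures.

**Lemma 3.5** In a graded system, let $d_0(z,z')=1$ for all $z\ne z'$. Then, for every $w\in M$ and $n\ge1$,
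$$Q:=\sum_{i=n}^{2n-1}|w-Pw|_i\ge\frac14 .$$

**Proof.** Put $\nu=P^nw$. By (2.3),
$$|w-\nu|_n\le\sum_{j=0}^{n-1}|P^j(w-Pw)|_n\le Q.$$
The function $f(z)=\max\{0,1-2d_n(w,z)\}$ is 2-Lipschitz for $d_n$, and $f(w)=1$. So the finite set $B=\{z:\nu(z)>0,\ d_n(w,z)<1/2\}$ satisfies
$$\nu(B)\ge\langle f,\nu\rangle\ge1-2Q.$$
If $B$ is empty, we are done. Otherwise, take $z\in B$ of least height. Then $P^nz$ vanishes on $B$. The indicator of $B$ is 1-Lipschitz for $d_0$, so (2.3) gives
$$\nu(B)\le|P^n(w-z)|_0\le d_n(w,z)<\tfrac12 .$$
Hence $Q\ge1/4$. ∎

**Theorem 3.4** Let $\eta\in(0,1)$ and $\beta_0\in(0,1]$. There are a 2-Lipschitz, strongly accretive and m-accretive mapping $A:\ell^\infty\to\ell^\infty$, with zero $p\ne0$, and a linear subspace $Y\subset\ell^\infty$ such that:

(i) for every $x\in Y$ and $\beta\in[\beta_0,1]$, some pair $(\bar x,e)\in Y\times Y$ satisfies (1.2);

(ii) $\|Ay\|\ge\exp(-641/(\eta\beta_0))\,\|p\|$ for every $y\in Y$.

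Consequently, suppose a method starts at $0$, uses step sizes in $[\beta_0,1]$, and forms its points as linear combinations of the earlier $x_i,\bar x_i,e_i$. With the answers in (i), it stays a fixed distance from $p$, however the coefficients are chosen.

**Proof.** Put
$$k=\lceil462/(\eta\beta_0)\rceil,\qquad m=2^k,\qquad q=1-1/m,\qquad \Delta=k/11\ge42/(\eta\beta_0).$$
Take the points $o_i$, $i\le0$, as before. The points of height $\alpha\ge1$ are now all pairs $(\alpha,x)$, where $x$ is a rational signed measure of mass one on lower points. Put $P(\alpha,x)=x$, and let $d_0$ be the discrete metric. Let $Y_0$ be the space of measures of mass zero, with the norm
$$\|\nu\|=\sum_{i=0}^{m-1}q^i|\nu|_i.$$

For rational $\nu\in Y_0$, let $w=(\alpha,o_0+\nu)$ with the least admissible $\alpha\ge1$, and put $S\nu=w-o_0$. Then $S\nu-\nu=w-Pw$, and
$$\|S\nu-S\nu'\|\le1+q\|\nu-\nu'\|,\qquad\|S0\|\le m,\qquad\|S\nu-\nu\|\ge\Delta. \tag{3.12}$$
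The first two bounds follow from Definition 2.3. For the third, apply Lemma 3.5 with $n=1,2,4,\dots,2^{k-1}$, and use $q^i\ge\exp(-1)>4/11$ for $i<m$.

Let $Y=Y_0\oplus_1\ell^1$, regarded as a subspace of $\ell^\infty$, and let $f_n$ be the unit vectors of $\ell^1$. Choose a dense sequence $(\nu_j,u_j)$ in $Y$, beginning with $(0,0)$, with $\nu_j$ rational and $u_j$ finitely supported. Choose $n_1<n_2<\cdots$ with $n_j$ beyond the supports of $u_1,\dots,u_j$. Define
$$g_j=(\nu_j,u_j+2f_{n_j}),\qquad Tg_j=(S\nu_j,0).$$
For $i<j$, coordinate $n_j$ shows that $\|g_i-g_j\|\ge\|\nu_i-\nu_j\|+2$. By (3.12) and $q\ge1/2$, the mapping $T$ is $q$-Lipschitz on $G=\{g_j\}$. Extend it to $\ell^\infty$ by Lemma 2.2, and put $A=I-T$. Since $T$ is a contraction, $A$ is 2-Lipschitz, strongly accretive and m-accretive, and it has a unique zero $p$.

Every point of $Y$ is within distance $3$ of $G$, and $\|Ag\|\ge\Delta$ on $G$. Thus $\|Ay\|\ge\Delta-6\ge36$ on $Y$, and $\operatorname{dist}(p,Y)\ge18$. On the other hand,
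$$\|p\|\le m\|T0\|\le m(\|Tg_1\|+\|g_1\|)\le m(m+2)\le8\exp\big(641/(\eta\beta_0)\big).$$
This proves (ii).

For (i), consider $F(y)=(x+\beta Ty)/(1+\beta)$. It is a $\frac12$-contraction, it maps $G$ into $Y$, and its fixed point $x^*$ satisfies $x^*+\beta Ax^*=x$. Starting in $G$, repeatedly replace $g$ by a point $g'\in G$ within distance $3$ of $F(g)$. Then
$$\|g'-x^*\|\le3+\tfrac12\|g-x^*\|,$$
so we reach a point $\bar x\in G$ with $\|\bar x-x^*\|\le7$.

The vector $e=\bar x+\beta A\bar x-x$ lies in $Y$. Since $I+\beta A$ is 3-Lipschitz, $\|e\|\le21$. Finally,
$$\|x-\bar x\|\ge\beta\|A\bar x\|-\|e\|\ge42/\eta-21\ge21/\eta,$$
which gives (1.2). The last assertion follows because the points of such a method never leave $Y$. ∎

**Remark 3.3** Theorem 3.4 includes every update $x_{k+1}=x_k-\alpha_k(x_k-\bar x_k+e_k)$ with scalar $\alpha_k$. This is the form of both algorithms of [1] when $\Omega$ is the whole space. Inertia, anchoring and restarts are also included.

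**Remark 3.4** The lower bounds are proved in nonreflexive spaces, and we claim none for uniformly convex or uniformly smooth spaces. Theorem 3.3 covers all algorithms that call within $\Omega$. Theorem 3.4 concerns an operator on the whole space, but covers only linear combinations, and its constant is not sharp. We do not know whether the obstruction persists for unrestricted algorithms when the operator can be called everywhere.
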